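# Behind NTK with Vanilla Gradient Descent: The First Neurons to Find a Feature Hide It from the Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmodified gradient descent on two-layer networks is known to beat kernel methods on some single-index targets, and the modifications made in other analyses are often regarded as conveniences of proof. This paper shows that they can be necessary. We train unit-norm neurons with output weights $\pm1$ on the squared loss, with a target that is a degree-four harmonic of one hidden direction in $\mathbb R^d$. For a class of activations that includes ReLU, only a $\Theta(\log^2 d/d)$ fraction of the neurons ever finds this direction, and we compute the leading constant. These neurons create a quadratic residual that blocks all the others, so the output stays $O(\log^2 d/d)$ forever. For quartic activations the same bound holds at every step of gradient descent, once the width, sample size and inverse step size exceed a polynomial in $d$. This happens even when the network can express the target exactly and its own neural tangent kernel recovers it from $d^4$ samples. When the output weights are trained as well, the effect delays learning to time $\Theta(d^2/\log^4 d)$.

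## 1 Introduction

Much of the theory of feature learning concerns single-index targets $y(x)=h(q^\top x)$. Their difficulty is usually measured by the information exponent $k$, the lowest degree present in $h$. For $k\ge3$, a neuron needs time of order $d^{k/2-1}$ to find $q$ [Ben Arous et al., 2021]. Guarantees for wide networks are mostly proved for modified algorithms, such as layer-wise training, in which the neurons barely interact while they search for $q$ [Damian et al., 2022; Lee et al., 2024].

Mahankali et al. [2023] removed these modifications for a family of even quartic targets. They showed that plain projected gradient descent needs fewer samples than any inner product kernel, including the neural tangent kernel (NTK). Their targets have a quadratic component. They set aside the case where it vanishes, noting that the sample complexity might change. Glasgow et al. [2025] later handled large information exponents when the activation matches the link. These results suggest that interaction between neurons complicates the proof without changing the outcome. We ask whether that is true: *can the neurons that find a feature first prevent the others from finding it?*

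They can, and they do so in the case that was set aside. Suppose the target is purely quartic and the activation has a quadratic component. The neurons with the largest initial overlap reach $\pm q$ first. Each adds a quadratic term to the output that the target does not contain. The resulting force on a neuron with overlap $w$ is linear in $w$, whereas the signal is cubic. Since a typical overlap is $d^{-1/2}$, very few aligned neurons suffice to overpower the signal. We call this effect *screening*.

We prove that screening stops training permanently, after it has removed only an $O(\log^2d/d)$ fraction of the loss (Theorems 3.2 and 3.4). In the exact architecture of Mahankali et al., no even polynomial link with information exponent above two is learned even weakly (Theorem 3.3). With output weights of both signs the target can be exactly expressible, so the separation from NTK is reversed (Proposition 3.5). To our knowledge, earlier lower bounds for such targets bound the time or sample size by a polynomial in $d$. Here unlimited width, data and time do not help.

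There are two main difficulties. The outcome is decided by a vanishing tail of the initialization, which dimension-free limits do not see. We follow this tail with a change of time that makes its dynamics solvable. Also, the finite network must be controlled for infinite time, through an unstable phase of length $d/\log d$. We show that this phase amplifies errors only polynomially, and then use convexity of the loss in the output to rule out any later escape.

## 2 Preliminaries and Notations

Inputs are uniform on $\mathbb S^{d-1}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb S^{d-1})$, and $|\cdot|$ for the Euclidean norm. For linear maps, $\|\cdot\|$ is the operator norm. Constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $C_0$, $\mu$ and the link coefficients introduced below. We take $d$ sufficiently large, and $o(1)$ terms are uniform in time. Throughout,
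$$\lambda:=(\log d)^2/d .$$

**Legendre Polynomials.** We use standard facts from Atkinson and Han [2012]. Let $P_k$ be the Legendre polynomial in dimension $d$, with $P_k(1)=1$, and let $\bar P_k$ be its $L^2$ normalization. On $[-1,1]$ we have $|P_k|\le1$ and $|P_k'|\le P_k'(1)=k(k+d-2)/(d-1)$. Moreover,
$$\langle \bar P_k(u^\top\cdot),\bar P_l(v^\top\cdot)\rangle=\mathbf 1_{k=l}\,P_k(u^\top v).$$
If $u$ is uniform on the latitude $\{q^\top u=w\}$, then $\mathbb E P_k(u^\top x)=P_k(w)P_k(q^\top x)$. For even $k$ put $Q_k(s)=P_k(\sqrt s)$, so that
$$Q_2(s)=\frac{ds-1}{d-1},\qquad Q_4(s)=\frac{(d+2)(d+4)s^2-6(d+2)s+3}{d^2-1}.$$
For $u$ uniform on the sphere, $\mathbb P((q^\top u)^2\ge s)\le 2e^{-ds/2}$.

## 3 Main Results

*Two-layer neural networks.* A network is a distribution $\rho$ of neurons $(a,u)\in\mathbb R\times\mathbb S^{d-1}$, with output $f_\rho(x)=\mathbb E_\rho[a\,\sigma(u^\top x)]$. At initialization $u$ is uniform, and independently $a=1$ with a fixed probability $\mu\in(0,1]$ and $a=-1$ otherwise. We call a neuron positive or negative according to this initial sign. The choice $\mu=1$ gives the network of Mahankali et al.

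**Assumption 3.1.** The activation $\sigma=\sum_{k\ge1}\hat\sigma_k\bar P_k$ is Lipschitz. For a constant $C_0$, it satisfies $\sum_k\hat\sigma_k^2P_k'(1)\le C_0$ and $|\hat\sigma_2|,|\hat\sigma_4|\ge1/C_0$.

The sum equals $\mathbb E[(1-x_1^2)\sigma'(x_1)^2]/(d-1)$. Thus $\mathrm{ReLU}(\sqrt d\,t)$, after centering, satisfies the assumption. We call $\sigma$ *quartic* if $\sigma=\hat\sigma_2\bar P_2+\hat\sigma_4\bar P_4$.

*Target function.* Except in Theorem 3.3, the target is $y(x)=\hat h_4\bar P_4(q^\top x)$, where $q$ is a unit vector and $\hat h_4$ is a constant with $\hat\sigma_4\hat h_4>0$. The loss is $L(f)=\frac12\|f-y\|^2$. Moving a small constant fraction of the positive neurons to $\pm q$ lowers it by a constant.

**Population, Infinite-Width Dynamics.** Let $V_g(u)=\langle g,\sigma(u^\top\cdot)\rangle$, and let $\operatorname{grad}$ denote the gradient on the sphere. Each neuron follows
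$$\dot u=-a\operatorname{grad}V_{f_t-y}(u),\qquad \dot a=-\nu\,V_{f_t-y}(u).\tag{3.1}$$
The output weights are frozen if $\nu=0$ and trained if $\nu=1$. We have $f_0=0$, and $L_t=L(f_t)$ satisfies $-\dot L_t=\mathbb E[|\dot u|^2+\dot a^2]$.

**Theorem 3.2 (Population, infinite-width dynamics).** Suppose Assumption 3.1 holds and $\nu=0$. The fraction of neurons that converge to $\pm q$ is
$$(1+o(1))\,\frac{4\hat\sigma_4\hat h_4}{\hat\sigma_2^2}\cdot\frac{\log^2d}{d}.$$
Almost every other neuron has $\limsup_t(q^\top u_t)^2\le C\lambda$. For all $t\ge0$, we have $\|f_t\|\le C\lambda$ and $L_t\ge(1-C\lambda)L_0$.

The leading constant does not depend on $\mu$. With positive output weights, the failure extends to every even polynomial link that lacks a quadratic term.

**Theorem 3.3 (General even links).** Suppose Assumption 3.1 holds, $\nu=0$ and $\mu=1$. Let $y(x)=\sum_k\hat h_k\bar P_k(q^\top x)$ be a finite sum over even $k\ge4$, with arbitrary constant coefficients. Then $\sup_t\|f_t\|\le Cd^{-1/2}$.

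**Empirical, Finite-Width Dynamics.** Draw $m$ independent neurons from the initialization and $n$ independent inputs $x_j$. Let $\hat f=\frac1m\sum_ia_i\sigma(\hat u_i^\top\cdot)$ and $\widehat L=\frac1{2n}\sum_j(\hat f(x_j)-y(x_j))^2$. A step of projected gradient descent replaces each $\hat u_i$ by the normalization of $\hat u_i-\eta m\operatorname{grad}_{\hat u_i}\widehat L$.

**Theorem 3.4 (Projected gradient descent).** Suppose Assumption 3.1 holds and $\sigma$ is quartic. There is a constant $C_*$ such that, whenever $m,n,1/\eta\ge d^{C_*}$, with probability at least $1-e^{-d}$ every iterate satisfies $\|\hat f\|\le C\lambda$.

There is no upper limit on $m$, on $n$, or on the number of steps. The next result shows that the failure is caused by the interaction.

**Proposition 3.5 (The target is otherwise learnable).** Let $\mu=\frac12$, $\nu=0$, $\sigma=\bar P_2+\bar P_4$ and $\hat h_4=\frac1{25}$, so that Theorems 3.2 and 3.4 apply.

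1. Some $\rho$ with the same distribution of output weights has $f_\rho=y$.
2. Interpolation with the network's NTK recovers $y$ almost surely from $n\ge d^4$ samples.
3. Under the correlation loss $-\langle f,y\rangle$, more than $4\%$ of the neurons reach $(q^\top u)^2\ge0.99$ in time $O(d)$.
4. If $\sigma$ is replaced by $\bar P_4$, the flow (3.1) has $L_t\le C(d/t)^2$.

Trainable output weights let the few aligned neurons grow. The screen then forms with even fewer of them, and learning takes much longer than the time $d$ predicted by the information exponent.

**Theorem 3.6 (Training both layers).** Suppose Assumption 3.1 holds, $\sigma$ is quartic and $\nu=1$. For $d\le t\le c\lambda^{-2}$, the fraction of neurons with $(q^\top u_t)^2\ge\frac12$ is of order $\lambda^2$, and $L_0-L_t\asymp\lambda^2t$. Hence lowering the loss by a sufficiently small constant takes time $\Theta(d^2/\log^4d)$.

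## 4 Analysis of Population Dynamics

This section outlines the argument. The proofs are in Appendices A, B and D.

### 4.1 Reduction to One Dimension

As in Mahankali et al., the flow is invariant under orthogonal maps that preserve $\{\pm q\}$. It therefore suffices to follow $a$ and $s=(q^\top u)^2$. Put
$$M_k=\mathbb E[aQ_k(s)],\qquad S_t=\mathbb E[|a|s],\qquad \alpha=4\hat\sigma_2^2,\qquad b=8\hat\sigma_4\hat h_4 .$$

**Lemma 4.1 (One-dimensional dynamics).** We have $V_{f_t-y}(u)=W_t(s):=\sum_{k\text{ even}}\hat\sigma_k(\hat\sigma_kM_k-\hat h_k)Q_k(s)$. Write $4W_t'(s)=D_t-B_t(s)s$ with $D_t=4W_t'(0)$. Then
$$\dot s=a\,s(1-s)\big(B_t(s)s-D_t\big).\tag{4.1}$$
If $\mathbb E|a|\le2$, then uniformly in $s\in[0,1]$,
$$\|f_t\|\le C(S_t+1/d),\qquad D_t=\alpha\,\mathbb E[as]+O(1/d),\qquad B_t(s)=b+O(S_t+1/d).$$
For the links of Theorem 3.3, $B_t(s)$ has a further error $O(s)$. If $\sigma$ is quartic, then $B_t$ does not depend on $s$, and
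$$-W_t(s)=\frac{D_t}4\Big(\frac1d-s\Big)+\frac{B_t}8\Big(s^2-\frac3{d(d+2)}\Big).\tag{4.2}$$

The term $D_t$ is the screen. A positive neuron advances only if $s>D_t/B_t(s)$.

### 4.2 Formation of the Screen

Let $\zeta=(1-s)/s$. This is $e^{-2\Phi}$, where $\Phi$ is the potential of Mahankali et al. Eq. (4.1) becomes nearly linear:
$$\dot\zeta=a\big(D_t\zeta-(1-s)B_t(s)\big).\tag{4.3}$$
Let $G$ be the distribution function of $\zeta_0$, and define
$$R_t=\int_0^tD_\tau\,d\tau,\qquad\theta_t=b\int_0^te^{-R_\tau}d\tau,\qquad p_t=\mu G(\theta_t),\qquad \Pi_t=p_t+\frac{\nu b}8\int_0^tp_\tau\,d\tau .$$
A positive neuron aligns roughly when the clock $\theta_t$ reaches its label $\zeta_0$. So $p_t$ approximates the aligned fraction, and $\Pi_t$ its total output weight. The screen slows the clock according to the exact identity
$$b\,(1-e^{-R_t})=\int_0^tD_\tau\,d\theta_\tau .\tag{4.4}$$
If $D\approx\alpha p$, the clock stops when $\alpha\mu\int_0^\theta G=b$. The next lemma turns this equation into the constant of Theorem 3.2.

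**Lemma 4.2 (Tail of the initialization).** We have $G'(z)\le C\sqrt d\min(1,z^{-3/2})$. On $(0,d/\log d]$, the density $G'$ is increasing and $\int_0^zG\le CG(z)/\lambda$. Uniformly for $z=\beta d/\log d$ with $\beta\in[0.1,1]$,
$$G(z)=d^{-1/(2\beta)+o(1)},\qquad \frac{G'(z)}{G(z)}=\frac{(1+o(1))\lambda}{2\beta^2},\qquad\frac{G(z)}{\int_0^zG}=\frac{(1+o(1))\lambda}{2\beta^2}.$$

We justify the approximations by induction over time. For $\nu=1$, the rest of this section assumes that $\sigma$ is quartic and $t\le d$.

**Assumption 4.3 (Inductive hypothesis).** Up to time $t$, we have $S\le d^{-4/5}$, $\mathbb E|a|\le2$, $R\ge-1$ and $\theta\le0.6\,d/\log d$.

Let $\epsilon=d^{-3/4}$, and let $\ell$ be a sufficiently large constant times $1/\epsilon$.

**Lemma 4.4 (Which neurons align).** Under Assumption 4.3, a positive neuron with $s_0<\epsilon$ satisfies:

- (a) If $\zeta_0\le\theta_t-\ell$, then $s_t\ge1-\epsilon$.
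- (b) If $\zeta_0\ge\theta_t+\ell$, then $s<\epsilon$ on $[0,t]$, $a_t=1+o(1)$, and $s_t\le2e^{-R_t}/(\zeta_0-\theta_t)$.

Negative neurons move so as to cancel the screen, but the quartic signal opposes them. As a result, a constant fraction of the screen survives.

**Lemma 4.5 (Size of the screen).** Under Assumption 4.3,
$$c\,\Pi_t-C/d\le D_t\le C\,\Pi_t+C/d,\qquad S_t\le C\,\Pi_t+C/d,\qquad\mathbb E|a_t|\le1+o(1)+2\Pi_t .$$

**Lemma 4.6 (The hypothesis is maintained).** Assumption 4.3 holds for all $t$ if $\nu=0$, and for $t\le d$ if $\nu=1$. The first time $T_1$ with $R_{T_1}=\log2$ is at most $Cd/\log d$. On the same range of times, $p_t\le C\lambda^{1+\nu}$, and $p_t\ge c\lambda^{1+\nu}$ once $t\ge T_1$.

## 5 Analysis of Empirical, Finite-Width Dynamics

Here $\sigma$ is quartic and $\nu=0$. The proofs are in Appendix C. Put $r_t=D_t/B_t$, so that $W_t(s)=\text{const}-\frac{B_t}8(s-r_t)^2$. By Section 4, $B_t=b+O(\lambda)$ and $D_t\ge-C/d$. Also, there are $s_*\asymp\Lambda\asymp\lambda$ with
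$$|r_t|\le\Lambda/2\ \text{ for all }t,\qquad r_t\ge4s_*\ \text{ for }t\ge T_1 .$$

**Settling of the Population Dynamics.** Define
$$\Gamma_t(-1,s)=\frac{B_t}8(s-r_t)^2,\qquad\Gamma_t(1,s)=\frac{B_t}{4s_*}\,s(1-s).$$
This bounds how much a neuron can still gain without crossing the screen. For $t\ge T_1$ and $s,s'\in[0,1]$,
$$aW_t(s)-aW_t(s')\le\Gamma_t(a,s)\quad\text{unless }a=1,\ s\le s_*\text{ and }s'>2s_* .\tag{5.1}$$
For $a=-1$ this is immediate. For $a=1$, use that $|W_t'|\le B_t/4$, and that $W_t$ is minimized over $[0,1]$ at $1$ and over $[0,2s_*]$ at $0$.

**Lemma 5.1 (Settling time).** There is a time $T\in[T_1,Cd/\log d]$ with $\mathbb E\,\Gamma_T(a,s_T)\le d^{-6}$.

**Coupling up to Time $T$.** A direct Grönwall bound loses a factor $e^{CT}$. Following Glasgow et al. [2025], we use Duhamel's formula with the Jacobian $J_{t,\tau}$ of one neuron's flow from time $\tau$ to time $t$. We extend that flow $1$-homogeneously off the sphere. Call a neuron *regular* if $s_0\le\Lambda$, which fails with probability at most $d^{-c\log d}$. Let $\omega_t=\sqrt{s_t+1/d}$.

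**Lemma 5.2 (Average response).** For $0\le\tau\le t\le T$, regular neurons have $\|J_{t,\tau}\|\le d^C$, and
$$\mathbb E\big[\mathbf 1_{\rm reg}\,\omega_t\,\omega_\tau\|J_{t,\tau}\|\big]\le C\lambda\,e^{C\lambda(t-\tau)}.$$

Errors therefore grow at rate $O(\lambda)$, and $\lambda T=O(\log d)$. To state the consequence, place the $k$-th iterate at time $k\eta$, and interpolate by replacing the step size $\eta$ with $t-k\eta$. Write $\hat s_{i,t}=(q^\top\hat u_{i,t})^2$.

**Lemma 5.3 (Coupling).** If $C_*$ is large, then with probability at least $1-e^{-d}$,
$$\sup_{t\le T}\|\hat f_t-f_t\|\le d^{-8},\qquad\frac1m\sum_i\Gamma_T(a_i,\hat s_{i,T})\le3d^{-6}.$$

After time $T$ no coupling is needed. While no neuron crosses the screen, the output cannot change appreciably without raising the loss. While the output barely changes, no neuron can cross the screen.

## 6 Additional Related Works

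Chizat and Bach [2018] and Petit et al. [2026] show that suitable mean-field flows can converge only to global minimizers. Their neurons have trainable magnitudes, and the results give no rate. Theorem 3.2 shows that full support alone does not suffice, even from the uniform initialization with an expressible target.

Abbe et al. [2022] prove failure over bounded time for targets without a staircase structure. Ben Arous et al. [2021] and Barzilai and Shamir [2026] prove polynomial lower bounds in terms of the information exponent. Permanent failures are known for other reasons: spurious minima of narrow networks [Safran and Shamir, 2018], and early alignment from a small initialization [Boursier and Flammarion, 2024].

Gradient starvation [Pezeshki et al., 2021] is the related observation that learning one feature can suppress another. In our setting a feature suppresses itself. Zhou et al. [2026] study competitive dynamics in mean-field learning of orthogonal multi-index targets. The algorithm of Chen et al. [2026] uses a high-pass activation, and Proposition 3.5(4) gives one reason why such a choice can matter.

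Glasgow and Bruna [2026] bound the finite-width error uniformly in time when $\int_0^\infty\sqrt{L_t}\,dt=O(\log d)$. That integral is infinite here.

## 7 Conclusion

Interaction through the squared loss can turn a polynomial-time learning problem into one that gradient descent never solves. Our results have limits. The permanent failure is for frozen output weights and no biases. Theorem 3.4 covers quartic activations, with an exponent $C_*$ that we have not optimized. It says nothing about small widths or samples, where fluctuations or data reuse might help. We also do not know whether Theorem 3.3 holds with output weights of both signs.

## A Estimates on the Sphere

**Proof of Lemma 4.1.** Since $\sigma$ is Lipschitz, the kernel $\langle\sigma(u^\top\cdot),\sigma(v^\top\cdot)\rangle$ has bounded mixed second derivatives. By rotation invariance, all its second derivatives on the sphere are bounded. So (3.1) has a unique solution, which inherits the symmetries of $y$. Section 2 then gives $f_t=\sum_{k\text{ even}}\hat\sigma_kM_k\bar P_k(q^\top\cdot)$ and the formula for $W_t$. Eq. (4.1) follows from $|\operatorname{grad}s|^2=4s(1-s)$. For (4.2), note that $W_t$ has mean zero under the uniform measure, where $\mathbb Es=\frac1d$ and $\mathbb Es^2=\frac3{d(d+2)}$.

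For the estimates we use $P_k(w)=\mathbb E(w+i\sqrt{1-w^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform point of $\mathbb S^{d-2}$ [Atkinson and Han, 2012, Theorem 2.24]. The base has squared modulus $\varrho=1-(1-w^2)(1-\xi^2)\le1$. Hence $|Q_k(s)|\le\mathbb E\varrho\le s+\frac1{d-1}$ for $k\ge2$, and so $|M_k|\le C(S_t+1/d)$.

For even $k\ge4$ and $|w|\le\frac12$, differentiating under the expectation gives
$$|P_k^{(4)}(w)|\le Ck^4\,\mathbb E\varrho^{(k-4)/2}\le C\,\mathbb E(1-\varrho)^{-4}\le C,$$
$$|P_k''(0)|\le Ck^2\,\mathbb E|\xi|^{k-2}\le C\,\mathbb E[\xi^2(1-\xi^2)^{-2}]\le C/d .$$
Since $Q_k'(w^2)=P_k'(w)/(2w)$, we obtain
$$|Q_k'(0)|\le C/d,\qquad|Q_k'(s)-Q_k'(0)|\le CP_k'(1)\,s.$$
The second bound uses Taylor's theorem for $s\le\frac14$ and $|P_k'|\le P_k'(1)$ for $s\ge\frac14$. Summing over $k$, with Assumption 3.1 and the explicit $Q_2,Q_4$, proves the three estimates. Each additional term of the link changes $B_t(s)$ by $O(s+1/d)$, because for fixed $k$ the coefficients of $Q_k$ are within $O(1/d)$ of those of $s^{k/2}$. ∎

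**Proof of Lemma 4.2.** Since $s_0\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$, we have $G'(z)=c_dz^{-3/2}(1+1/z)^{-d/2}$ with $c_d\asymp\sqrt d$. This gives the first bound. The logarithmic derivative of $G'$ is
$$K(z)=\frac{d-3-3z}{2z(1+z)}.$$
On $(0,d/\log d]$ it is decreasing and at least $c\lambda$. Hence $G'$ increases there and $G\le G'/(c\lambda)$, which integrates to the second bound.

For $z=\beta d/\log d$ we have $K(z)=(1+o(1))\lambda/(2\beta^2)$. Also $G'(z-v)\le G'(z)e^{-K(z)v}$ for $v\ge0$, and $G'(z-v)\ge G'(z)e^{-(1+o(1))K(z)v}$ for $0\le v\le z/\sqrt{\log d}$. At the end of the latter range, $K(z)v\to\infty$. Integrating once and twice gives $G=(1+o(1))G'/K$ and $\int_0^zG=(1+o(1))G'/K^2$. The remaining claims follow. ∎

## B Proofs for Population Dynamics

Neurons with $s_0\ge\epsilon$ have mass at most $2e^{-d^{1/4}/2}$. They also have $|a|\le Cd$, because $|W_t|\le C$. They contribute $O(d^{-10})$ to every expectation in this appendix, and we omit them.

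**Proof of Lemma 4.4.** The hypothesis gives $D=O(d^{-4/5})=o(\epsilon)$ and $B=b+O(d^{-4/5})$. While $s\le\epsilon$, (4.2) gives $|\dot a|\le C\nu\epsilon^2$, so $|a-a_0|\le C\nu d^{-1/2}$. In particular, negative neurons never cross $\epsilon$. Once a positive neuron reaches $\epsilon$, it satisfies
$$\dot s\ge\tfrac b2s^2(1-s),\qquad\dot a=(1+o(1))\tfrac{\nu b}8s^2.\tag{B.1}$$
It therefore exceeds $1-\epsilon$ after a further time at most $C_1/\epsilon$. Set $\ell=(ebC_1+6)/\epsilon$.

Until a positive neuron reaches $\epsilon$, the quantity $\tilde R_\tau=\int_0^\tau aD$ equals $R_\tau+O(d^{-0.3})$. Integrating (4.3) gives, up to that time,
$$e^{-\tilde R_\tau}\zeta_\tau=\zeta_0-\theta_\tau+O(d^{0.7}).\tag{B.2}$$

In case (a), take $\tau=t-C_1/\epsilon$. Since $\dot\theta\le eb$, we have $\tau>0$ and $\theta_\tau\ge\zeta_0+6/\epsilon$. The right side of (B.2) is then negative, so the neuron reached $\epsilon$ before $\tau$. This proves (a).

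In case (b), (B.2) gives $\zeta_\tau\ge\frac12e^{R_\tau}(\zeta_0-\theta_t)>1/\epsilon$ for $\tau\le t$. So the neuron does not reach $\epsilon$, and $s_t\le1/\zeta_t$ gives the bound. ∎

**Proof of Lemma 4.5.** For $0\le z\le0.6\,d/\log d$,
$$G(z\pm\ell)=(1+o(1))G(z)+O(d^{-2}).\tag{B.3}$$
Indeed, by Lemma 4.2 all terms are $O(d^{-2})$ if $z\le0.2\,d/\log d$. Otherwise $G'/G=O(\lambda)$ near $z$, and $\lambda\ell\to0$.

*Positive neurons.* Let $A_t=\mathbb E[a_ts_t;\,a_0=1]$. Split the neurons in case (b) at $\zeta_0=0.9\,d/\log d$. They contribute at most
$$C\epsilon\,G(0.9\,d/\log d)+C\,\mathbb E[1/\zeta_0]=O(1/d).$$
By (B.1) and Lemma 4.4, every other positive neuron has
$$a_t\le(1+o(1))\Big(1+\frac{\nu b}8\int_0^t\mathbf 1\{\zeta_0<\theta_\tau+\ell\}\,d\tau\Big).$$
For a neuron in case (a), $a_ts_t$ satisfies the matching lower bound with $\theta_\tau-\ell$ in the indicator. Taking expectations and using (B.3),
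$$A_t=(1+o(1))\Pi_t+O(1/d).$$
The bound on $\mathbb E|a_t|$ follows from the same upper bound on $a_t$.

*Negative neurons.* Let $N_t=\mathbb E[s_t;\,a_0=-1]$. By Lemma 4.1,
$$D_t=(\alpha+o(1))\Pi_t-(\alpha+o(1))N_t+O(1/d).\tag{B.4}$$
Eq. (4.1) and the Cauchy–Schwarz inequality give $\dot N\le2N(\max(D,0)-\frac b4N)$. Since $\Pi$ is nondecreasing, (B.4) shows that $N$ decreases at any time $\tau\le t$ at which
$$N_\tau>\Big(\frac\alpha{\alpha+b/4}+o(1)\Big)\Pi_t+\frac Cd .$$
As $N_0\le1/d$, the right side bounds $N_t$. Substituting into (B.4) gives the bounds on $D_t$. Finally, $S_t\le A_t+2N_t$. ∎

**Proof of Lemma 4.6.** Suppose the hypothesis holds up to time $t$. Lemma 4.5 and (4.4) give
$$1-e^{-R_t}\ge c\int_0^{\theta_t}G-\frac C{\log d}.$$
Thus $R_t\ge-o(1)$ and $\int_0^{\theta_t}G\le C$. By Lemma 4.2, $\theta_t\le(\frac12+o(1))d/\log d$ and $p_t\le C\lambda$.

Now let $\nu=1$, and suppose $p$ first equals $\lambda^2$ at a time $t_1\le t$. For $\tau\in[t_1,t]$, Lemma 4.5 and $t\le d$ give $R_\tau\ge-C+c\lambda^2(\tau-t_1)^2$. Hence $\theta_t\le\theta_{t_1}+C/\lambda$, and $p_t\le C\lambda^2$ by Lemma 4.2.

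For either value of $\nu$, we get $\Pi_t\le C\log^4d/d$. By Lemma 4.5, all four inequalities in the hypothesis are then strict, so by continuity they persist.

Before $T_1$ we have $\dot\theta\ge b/2$. This gives $T_1\le Cd/\log d$. With Lemma 4.2 it also gives $\Pi_t\le C\lambda^{-\nu}p_t$ for $t\le T_1$. So (4.4) at time $T_1$ yields
$$\frac b2\le C\lambda^{-\nu}\int_0^{\theta_{T_1}}G+o(1)\le C\lambda^{-1-\nu}p_{T_1}+o(1).$$
Since $p$ is nondecreasing, the lower bound follows. ∎

**Proof of Theorem 3.2.** Lemmas 4.5 and 4.6 give $S_t,|D_t|\le C\lambda$ for all $t$, and $D_t\ge c\lambda$ for $t\ge T_1$. The bounds on $f_t$ and $L_t$ follow from Lemma 4.1. By (4.1), there is a level of order $\lambda$ above which positive neurons increase to $1$ and negative neurons with $s<1$ descend to that level. This proves the claim about the other neurons.

Let $t\to\infty$ in (4.4) and use (B.4):
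$$b=(\alpha+o(1))\mu\int_0^{\theta_\infty}G-(\alpha+o(1))\,b\int_0^\infty N_te^{-R_t}dt+O(1/\log d).$$
A negative neuron has $\dot\zeta\ge-D_t\zeta$, so $N_te^{-R_t}\le\mathbb E[1/\zeta_0]\le C/d$. Use this bound up to time $T_1+d/\log d$, and use $N_te^{-R_t}\le C\lambda e^{-c\lambda(t-T_1)}$ afterwards. The second integral is then $o(1)$.

Hence $\mu\int_0^{\theta_\infty}G=(1+o(1))b/\alpha$. By Lemma 4.2, $\theta_\infty=(\frac12+o(1))d/\log d$ and
$$p_\infty=(1+o(1))\frac{2b}\alpha\lambda=(1+o(1))\frac{4\hat\sigma_4\hat h_4}{\hat\sigma_2^2}\lambda .$$
By Lemma 4.4 and (B.3), the fraction converging to $\pm q$ is $(1+o(1))p_\infty$. ∎

**Proof of Theorem 3.3.** Here $D_t=\alpha S_t+O(1/d)$. By Lemma 4.1 it suffices to bound $S_t$.

Suppose $b>0$, so that $b\ge c$. Eq. (B.2) is unchanged, and (B.1) holds for $s\in[\epsilon,s_1]$ with a small constant $s_1$. So Lemma 4.4 holds with $s_1$ in place of $1-\epsilon$. The estimate for positive neurons becomes $cp_t-O(d^{-2})\le S_t\le2p_t+O(1/d)$. This gives the conclusion of Lemma 4.5, and the proof of Lemma 4.6 yields $S_t\le C\lambda$.

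Suppose $b\le0$, so that $B_t(s)\le C(s+S_t+1/d)$. There are constants $C_2>1$ and $c_2>0$ such that, whenever $S_t\ge C_2/d$,
$$B_t(s)s<\alpha S_t/2\le D_t\quad\text{for all }s\le c_2d^{-1/2}.$$
If $S_t>C_2/d$, let $t_0$ be the last earlier time with $S_{t_0}=C_2/d$. Neurons below $c_2d^{-1/2}$ at time $t_0$ do not rise during $[t_0,t]$. By Markov's inequality, the rest have mass $O(d^{-1/2})$. Hence $S_t\le Cd^{-1/2}$. ∎

## C Proofs for Finite-Width Dynamics

For a positive neuron, put $\chi=\zeta+\log\zeta$. By (4.3), $\dot\chi=D_t(1+\zeta)-B_t$. Therefore
$$\frac{\partial\chi_t}{\partial\chi_\tau}=\exp\int_\tau^tD\,(1-s).\tag{C.1}$$
The density of $\chi_0$ is at most $G'(\zeta_0)$.

**Proof of Lemma 5.1.** Let $\delta=d^{-8}$ and $t\ge T_1$. A positive neuron with $s_t\in[\delta,1-\delta]$ has spent time $O(\log d)$ above $s=\frac12$. By (C.1), it has $\partial\chi_t/\partial\chi_0\ge ce^{c\lambda(t-T_1)}$. The corresponding range of $\chi_t$ has length $O(1/\delta)$. So these neurons have mass at most $C\sqrt d\,\delta^{-1}e^{-c\lambda(t-T_1)}$.

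A negative neuron has $\zeta_{T_1}\le C(\zeta_0+d)$ by (4.3). After $T_1$, it satisfies $\dot s\ge c\lambda s$ whenever $s\le s_*$. Also, $\mathbb P(\zeta_0\ge d^{20})\le\delta$, and regular negative neurons stay below $\Lambda$.

Hence there is $T_2\le Cd/\log d$ with the following property. For $t\ge T_2$, outside a set of mass $3\delta$, positive neurons have $s(1-s)\le\delta$ and negative neurons have $s\in[s_*,\Lambda]$. For the latter,
$$|\dot u|^2=\tfrac14s(1-s)B_t^2(s-r_t)^2\ge c\lambda\,\Gamma_t(-1,s).$$
Since $\Gamma_t\le C/\lambda$, we get $\mathbb E\Gamma_t\le d^{-7}-C\dot L_t/\lambda$.

After $T_1$, positive neurons below $s_*$ stay below it. So for $t'\ge t$, convexity and (5.1) give
$$L_t-L_{t'}\le\langle f_t-y,f_t-f_{t'}\rangle=\mathbb E[aW_t(s_t)-aW_t(s_{t'})]\le\mathbb E\Gamma_t .$$
Thus, while $t\ge T_2$ and $\mathbb E\Gamma_t>d^{-6}$, the quantity $\mathcal E_t=L_t-L_\infty+d^{-6}$ satisfies $\dot{\mathcal E}\le-c\lambda\mathcal E$. Since $d^{-6}\le\mathcal E\le C$, this lasts for time at most $C\log d/\lambda=Cd/\log d$. ∎

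**Proof of Lemma 5.2.** Write $s=\sin^2\vartheta$. The flow changes only $\vartheta$, with $\dot\vartheta=\frac a2\sin\vartheta\cos\vartheta\,(B_ts-D_t)$. So the singular values of $J_{t,\tau}$ are
$$1,\qquad\cos\vartheta_t/\cos\vartheta_\tau,\qquad\partial\vartheta_t/\partial\vartheta_\tau .$$

If a regular neuron has $s_t\le\Lambda$, then $s\le\Lambda$ on all of $[0,t]$. There $\partial_\vartheta\dot\vartheta=O(\lambda)$, so $\|J_{t,\tau}\|\le2e^{C\lambda(t-\tau)}$. Also $\omega_t\omega_\tau\le C\lambda$, so these neurons satisfy the claimed bound.

The other regular neurons form a set $E$ of positive neurons that converge to $\pm q$, and $\mathbb P(E)\le C\lambda$. On $E$ we have $s_\tau\le s_t$, so only the third singular value can exceed $1$. Let $\psi(s)=|d\vartheta/d\chi|=\frac12s^{3/2}(1-s)^{1/2}$. By (C.1),
$$\frac{\partial\vartheta_t}{\partial\vartheta_\tau}\le\frac{\psi(s_t)}{\psi(s_\tau)}\,e^{C\lambda(t-\tau)} .$$
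If $s_\tau\ge\frac12$, the ratio is at most $3$, which suffices.

Suppose $s_\tau<\frac12$. From $\dot\zeta\ge-C\zeta/d-2b$ we get $1/s_\tau\le C(1/\lambda+t-\tau)\le Cd$. Hence
$$\omega_\tau/\psi(s_\tau)\le C/s_\tau\le C\lambda^{-1}e^{\lambda(t-\tau)}.$$
On $E$ we have $\zeta_0\le\theta_\infty+\ell$, so $G'(\zeta_0)\le C\lambda^2$ by Lemma 4.2. By (C.1) and $D\ge-C/d$, the density of $\chi_t$ on $E$ is also at most $C\lambda^2$. Therefore
$$\mathbb E[\mathbf 1_E\,\psi(s_t)]\le C\lambda^2\int\psi\,d\chi=C\lambda^2\cdot\frac\pi2 .$$
Multiplying these bounds proves the averaged estimate. The pointwise estimate follows from $1/\psi(s_\tau)\le Cd^{3/2}$ and $e^{C\lambda T}\le d^C$. ∎

**Proof of Lemma 5.3.**

*Features.* Let $\mathcal H$ be the space of harmonics of degrees $2$ and $4$, so $\dim\mathcal H\le d^4$. Put $\phi(u)=\sigma(u^\top\cdot)\in\mathcal H$. For $k=2,4$, the monomial $t^k$ is a nonnegative combination of Legendre polynomials, in which $P_k$ has coefficient at least $\frac12$. So the kernel $C((u^\top v)^2+(u^\top v)^4)-\langle\phi(u),\phi(v)\rangle$ is positive semidefinite. It follows that $\phi(u)$ is the image of $(u^{\otimes2},u^{\otimes4})$ under a linear map of norm $O(1)$. We use this map to extend $\phi$ to $\mathbb R^d$.

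For $g\in\mathcal H$ we then have $V_g(u)=\langle H_2,u^{\otimes2}\rangle+\langle H_4,u^{\otimes4}\rangle$, with symmetric tensors of Frobenius norm $O(\|g\|)$. On the sphere, $|\nabla V_g(u)|\le2|H_2u|+4\|H_4u\|_F$, where $H_4u$ contracts one index. If $u$ is uniform on a latitude, then $\|\mathbb Euu^\top\|\le s+\frac1{d-1}$, so
$$\mathbb E|\nabla V_g(u)|^2\le C\|g\|^2(s+1/d).\tag{C.2}$$

Let $v_g(u)=-|u|\operatorname{grad}V_g(u/|u|)$. It is linear in $g$. Near the sphere, it and its first two derivatives are $O(\|g\|)$. Define an operator on $\mathcal H$ by
$$\mathcal T_{t,\tau}\,g=\mathbb E\big[\mathbf 1_{\rm reg}\,D\phi(u_t)J_{t,\tau}v_g(u_\tau)\big].$$
Given $a$ and $q^\top u_0$, the norm $\|J_{t,\tau}\|$ is fixed, and each of $u_t,u_\tau$ is uniform on a latitude. Pair $\mathcal T_{t,\tau}g$ with any $g'\in\mathcal H$, and apply the Cauchy–Schwarz inequality conditionally, together with (C.2). By Lemma 5.2,
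$$\|\mathcal T_{t,\tau}\|\le C\lambda e^{C\lambda(t-\tau)}.\tag{C.3}$$

*Concentration.* Let $u_{i,t}$ follow the population flow from the initial value of $\hat u_i$. Let $\Sigma$ be the empirical covariance operator of the inputs on $\mathcal H$, so that $\widehat L=\frac12\langle\hat f-y,\Sigma(\hat f-y)\rangle$. Put $\kappa=d^{-C_3}$, with $C_3$ chosen below. For $C_*$ large we have $\eta\le\kappa$, and with probability at least $1-e^{-d}$ each of the following is at most $\kappa$, for all $\tau\le t\le T$:

- $\|\Sigma-I\|$ and the fraction of irregular neurons;
- $\|\frac1m\sum_ia_i\phi(u_{i,t})-f_t\|$;
- the distance of $\mathcal T_{t,\tau}$, and of $\mathbb E\Gamma_T$, from the corresponding average over the $m$ trajectories $u_i$.

Indeed, each quantity has at most $d^8$ coordinates. Each coordinate is an average of independent variables that are bounded by $d^C$ and $d^C$-Lipschitz in time. So Hoeffding's inequality on a grid of times applies.

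*Error growth.* Gradient descent uses the field $v_{\Sigma(\hat f-y)}$. Its interpolation therefore satisfies, for almost every $t\ge0$,
$$\dot{\hat u}_{i,t}=a_iv_{\hat f_t-y}(\hat u_{i,t})+O(\kappa).\tag{C.4}$$
Let $e_t=\hat f_t-f_t$ and $\delta_{i,t}=\hat u_{i,t}-u_{i,t}$. Let $\Delta_t$ be the supremum up to time $t$ of $\|e\|$ and of $|\delta_i|$ over regular $i$. While $\Delta_t\le\frac12$ and $t\le T$, Taylor's theorem and Duhamel's formula give, for regular $i$,
$$\delta_{i,t}=a_i\int_0^tJ^i_{t,\tau}v_{e_\tau}(u_{i,\tau})\,d\tau+O\big(d^C(\kappa+\Delta_t^2)\big).\tag{C.5}$$
Substitute this into $e_t=\frac1m\sum_{\rm reg}a_iD\phi(u_{i,t})\delta_{i,t}+O(\kappa+\Delta_t^2)$. Since $a_i^2=1$,
$$e_t=\int_0^t\mathcal T_{t,\tau}e_\tau\,d\tau+O\big(d^C(\kappa+\Delta_t^2)\big).$$
Apply (C.3) and Grönwall's inequality to $e^{-C\lambda t}\|e_t\|$, and then return to (C.5). As $\lambda T=O(\log d)$, we obtain $\Delta_t\le d^{C_4}(\kappa+\Delta_t^2)$, where $C_4$ does not depend on $C_3$.

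We have $\Delta_0\le\kappa$. For $C_3$ large, continuity gives $\Delta_T\le2d^{C_4}\kappa\le d^{-8}$. The second claim follows from Lemma 5.1, because $\Gamma_T$ and its Lipschitz constant are $O(1/\lambda)$. ∎

**Proof of Theorem 3.4.** Work on the event in the preceding proof. For $t\le T$, the claim follows from Lemma 5.3 and Theorem 3.2.

The empirical loss has Hessian $O(1)$ in the metric $\frac1m\sum_i|\cdot|^2$. By the descent lemma, it does not increase along the iterates. Since $|\widehat L-L|\le C\kappa$ and $\eta\le\kappa$, we have $L(\hat f_t)\le L(\hat f_T)+C\kappa$ for all $t\ge T$.

Consider the positive neurons with $\hat s_{i,T}\le s_*$. Let $t^*$ be the first time after $T$ at which one of them reaches $2s_*$. For $t\in[T,t^*]$, (5.1) and Lemma 5.3 give
$$\langle f_T-y,\hat f_T-\hat f_t\rangle=\frac1m\sum_ia_i\big(W_T(\hat s_{i,T})-W_T(\hat s_{i,t})\big)\le3d^{-6}.$$
Expanding the quadratic $L$ around $f_T$,
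$$\tfrac12\|\hat f_t-f_T\|^2=\tfrac12\|\hat f_T-f_T\|^2+L(\hat f_t)-L(\hat f_T)+\langle f_T-y,\hat f_T-\hat f_t\rangle\le4d^{-6}.$$
So by (C.4), during $[T,t^*]$ any positive neuron with $\hat s\in[s_*,2s_*]$ has
$$\dot{\hat s}=B_T\,\hat s(1-\hat s)(\hat s-r_T)+O(d^{-3})\le-c\lambda^2+O(d^{-3})<0 .$$
Hence $t^*=\infty$, and $\|\hat f_t\|\le\|f_T\|+3d^{-3}\le C\lambda$ for all $t\ge T$. ∎

## D Proof of Theorem 3.6

By Lemmas 4.5 and 4.6, $D_t\ge c\lambda^2(t-T_1)-C/d$ on $[T_1,d]$. So $D_d\ge1/d$ and $R_d\ge c\log^4d$. Lemma 4.4, (B.1) and (B.3) then give two facts:

- A set $E$ of positive neurons, of mass at least $c\lambda^2$, has $s\ge\frac12$ and $a\ge\frac12$ on $[T_1,d]$.
- Outside a set of mass $C\lambda^2$, positive neurons have $s_d\le d^{-4}$ and $a_d=1+o(1)$. Call these neurons *screened*.

Fix a small constant $\delta$. We work at times $d\le t\le\lambda^{-2}$, for as long as $\|f_t\|\le\delta$. Then $B_t\in[b/2,2b]$ and $|D_t|\le b/16$. By (4.1) and (4.2), the neurons of $E$ keep $s\ge\frac12$ and have $\dot a\ge c$. Every neuron has $|a|\le Ct$. The dissipation identity gives $\mathbb Ea^2\le2+2tL_0\le Cd^2$.

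*The screen stays positive.* We claim that $D_t\ge d^{-3}$. Write $D_t=\text{const}+\mathbb E[aF(s)]$ with $F=4\sum_{k=2,4}\hat\sigma_k^2Q_k'(0)Q_k$. Then $F(s)=\alpha s+O(1/d)$ and $F'(s)=\alpha+O(1/d)$, and
$$\dot D_t=\mathbb E\big[a^2F'(s)\,s(1-s)(B_ts-D_t)\big]+\mathbb E[\dot aF(s)].$$
Suppose $D_t=d^{-3}$. The first term is at least $-CD_t^2\,\mathbb Ea^2\ge-Cd^{-4}$. In the second, $\dot a=B_ts^2/8+O(d^{-2})$. So $\dot aF(s)$ is nonnegative for $s\ge C/d$, and is at least $-Cd^{-3}$ otherwise. The set $E$ contributes at least $c\lambda^2$. Thus $\dot D_t>0$, which proves the claim.

*Screened neurons stay screened.* While $s\le d^{-4}$, (4.2) gives $\dot a\ge-Cd^{-2}$, so $a\ge\frac12$. Since $B_ts<D_t$, the overlap $s$ keeps decreasing.

*Negative neurons stay negative.* Let $\Xi(s)=\int_{1/d}^s\frac{v-1/d}{2v(1-v)}\,dv\ge0$. Eqs. (4.1) and (4.2) give
$$\frac d{dt}\big(a^2-\Xi(s)\big)=-\frac{aB_t}4\Big[\Big(s-\frac1d\Big)^2+\frac3{d(d+2)}-\frac1{d^2}\Big].$$
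From time $0$ on, this is positive while $a<0$. So $a$ cannot reach $0$ if $\Xi(s_0)<1$. That condition holds when $e^{-d}\le s_0<\frac12$, hence outside a set of mass $e^{-cd}$. By (4.1), these neurons also stay below $s=\frac12$. Together with the previous steps, this proves the claim about the aligned fraction.

*The loss.* We have $Q_4\ge-C/d^2$ on $[0,1]$, and $|Q_4|\le C/d^2$ on $[0,1/d]$. So the screened neurons and those that stay negative contribute at most $C\,\mathbb E|a|/d^2\le C/d$ to $M_4$. All other neurons contribute at most $C\lambda^2t$. Therefore
$$0\le L_0-L_t=\hat\sigma_4\hat h_4M_4-\tfrac12\|f_t\|^2\le C\lambda^2t-\tfrac12\|f_t\|^2 .$$
This is the upper bound. It also shows that $\|f_t\|<\delta$ persists up to time $c\lambda^{-2}$. For the lower bound, the set $E$ gives $-\dot L_t\ge\mathbb E\dot a^2\ge c\lambda^2$ for $t\ge T_1$. ∎

## E Proof of Proposition 3.5

(1) Give each positive neuron $s=1$ with probability $z$, and $s=0$ otherwise. Give every negative neuron $s=z$. Take $u$ uniform given $s$. Then $\mathbb Ea=\mathbb E[as]=0$, so
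$$M_2=0,\qquad M_4=\frac{(d+2)(d+4)}{d^2-1}\cdot\frac{z(1-z)}2 .$$
The last expression equals $\frac1{25}$ for some $z\in(0,\frac12)$.

(2) Use $\mathcal H$ and $\phi$ from Appendix C. The reproducing kernel Hilbert space of the NTK is the subspace of $\mathcal H$ spanned by the tangential derivatives of $\phi$. If $g\in\mathcal H$ is orthogonal to it, then $V_g$ is constant on the sphere. By the Funk–Hecke formula, the map $g\mapsto V_g$ multiplies the components of degrees $2$ and $4$ by nonzero scalars. So $g=0$, and the space is all of $\mathcal H$.

A nonzero element of $\mathcal H$ vanishes only on a null set. So each sample almost surely lowers the dimension of the subspace vanishing on the data, until that subspace is trivial. After $\dim\mathcal H\le d^4$ samples, $y$ is the only interpolant.

(3) Under the correlation loss, $\dot s=aB_0\,s(1-s)(s-\frac3{d+4})$. The variable $d\,s_0$ converges in law to $Z^2$ with $Z$ standard normal, and $\frac12\mathbb P(Z^2>3)>0.0416$. So for some constant $z_1>3$, the positive neurons with $s_0\ge z_1/d$ have mass above $0.041$. They satisfy $\dot s\ge cs^2(1-s)$, and reach $0.99$ in time $Cd$.

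(4) Let $\tilde M(\tau)$ be the value of $M_4$ along the flow in (3). Each neuron's $aQ_4(s)$ is nondecreasing along that flow. So $\tilde M$ is nondecreasing, $\tilde M(0)=0$, and
$$\tilde M(Cd)\ge0.041\cdot0.99^2-o(1)>\tfrac1{25}.$$
With $\sigma=\bar P_4$, (3.1) is the same flow run with the clock $\dot\tau=1-25\tilde M(\tau)$. Thus $\tau\le Cd$, and $\dot\tau$ is nonnegative and nonincreasing. It follows that $\dot\tau\le Cd/t$, and $L_t=\frac12(\dot\tau/25)^2\le C(d/t)^2$. ∎
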